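# Bayes Consistency of Two-Sample Cross-validation Bayes Factors without Smoothness Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross-validation Bayes factor (CVBF) of Merchant, Hart and Choi (2020) tests whether two samples have the same density. Its consistency has been argued for positive, twice differentiable densities with exact power tails, assuming that a Laplace approximation is accurate. We prove that the same statistic is consistent under the null hypothesis for every density with finite logarithmic moments. The density may be unbounded, nowhere continuous and of infinite entropy. With $t$ training and $N$ validation observations, $\log CVBF\le -Nt^{-4/5-o_p(1)}$, and the exponent $4/5$ is best possible. Under the alternative we find the limit of $N^{-1}\log CVBF$, assuming in addition only finite entropy. The main tool is an inequality that compares a kernel-smoothed density with any smooth competitor, whatever density generates the data.

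## 1 Introduction

One attraction of a Bayes factor is that it can accumulate evidence in favor of a null hypothesis. In a nonparametric problem, this ability should not depend on features of the data distribution that the user cannot check. Hart and Choi (2017) introduced cross-validation Bayes factors, in which kernel density estimates built from training data serve as models for validation data. Merchant, Hart and Choi (2020), henceforth MHC, applied the idea to testing the equality of two densities.

MHC argue that their Bayes factor is consistent under both hypotheses. They assume that the densities are positive, have bounded second derivatives with prescribed decay, and are asymptotic to a power in each tail. The accuracy of a Laplace approximation is a further assumption, and several remainder terms are handled by reference to Hall (1987). These conditions exclude the normal, uniform and beta densities used in their simulations.

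The purpose of this paper is to remove these restrictions while keeping the statistic, kernel and prior of MHC. Under the null hypothesis we need only a weak moment condition, which holds whenever $E|X|^\delta<\infty$ for some $\delta>0$. We enclose $\log CVBF$ between two nonrandom quantities, recover the asymptotic formula of MHC as a special case, and obtain a sharp rate of evidence that is valid for all such densities. Under the alternative we find the exact linear rate.

Earlier work does not appear to give such a result. The consistency theorem of Holmes et al. (2015) concerns Pólya trees truncated at a fixed level. Merchant and Hart (2022) study a related kernel statistic, but calibrate it by permutation. Hall (1987) analyzes Kullback–Leibler loss under smoothness and tail conditions, and van der Laan et al. (2004) prove optimality of likelihood cross-validation under boundedness conditions. Closest in spirit is Stone (1984), who dispenses with smoothness for least squares cross-validation. Optimality up to a factor $1+o(1)$ is not enough here, however. The sign of $\log CVBF$ is determined by a *difference* of risks, which for a rough density may be far smaller than either risk.

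We show that the noise in $\log CVBF$ is controlled by the part of the bias that a moderately smaller bandwidth would remove. Near an optimal bandwidth this part cannot much exceed the variance, and pooling the training sets removes a substantial part of the variance.

Section 2 defines the Bayes factor, and Section 3 gives the facts we need about the kernel and prior. Consistency is proved in Section 4. Sections 5 and 6 discuss training set sizes and open questions, and the Appendix contains two analytic proofs.

## 2 Methodology

Let $X_1,\ldots,X_m$ and $Y_1,\ldots,Y_n$ be independent random samples from densities $f$ and $g$, with distribution functions $F$ and $G$. We test $H_0:f\equiv g$. The first $r$ of the $X_i$ and the first $s$ of the $Y_j$ are training data, and the rest are validation data. Put
$$t=r+s,\qquad N_1=m-r,\qquad N_2=n-s,\qquad N=N_1+N_2 .$$
The kernel is that of Hall (1987),
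$$K(z)=c_0\exp\{-\tfrac12\log^2(1+|z|)\},\qquad c_0^{-1}=\sqrt{8\pi e}\,\Phi(1),$$
and $K_h(z)=K(z/h)/h$. For generic training data $Z_1,\ldots,Z_k$ and validation data $V_1,\ldots,V_\ell$, define
$$\hat f_h(x)=\frac1k\sum_{i=1}^kK_h(x-Z_i),\qquad L(h)=\prod_{j=1}^\ell\hat f_h(V_j),\qquad M=\int_0^\infty\frac{2\hat h}{\sqrt\pi h^2}e^{-\hat h^2/h^2}L(h)\,dh .$$
Here $\hat h$ maximizes $L$ over $(0,\infty)$. It exists almost surely, since $L$ vanishes at both ends.

Let $L_X,M_X$ and $L_Y,M_Y$ be these quantities for the separate samples, and let $L_0,M_0$ be those for the pooled training and pooled validation sets. The statistic of MHC is
$$CVBF=M_XM_Y/M_0 .$$

We write $f_h=K_h*f$, $KL(f,\rho)=\int f\log(f/\rho)$, and $\mathcal F$ for the Fourier transform. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3 Implementation issues

### 3.1 The kernel

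Let $\nu_h=f/f_h$. On an interval $I$ of length $h$ we have $hf_h\ge K(1)\int_If$. Hence, for every density $f$,
$$\int_I\nu_h\le h/K(1)\qquad\text{and}\qquad K_h*\nu_h\le C. \tag{1}$$
Define $\Omega(z)=\sup_y\{K(y)/K(y+z)\}^{1/2}$. This function is even, continuous, submultiplicative and at least 1, and
$$f_1(x+z)\le\Omega(z)^2f_1(x).\tag{2}$$

**Lemma 1.**

(a) $K$ is twice continuously differentiable, $|K'|+|K''|\le CK$, and $\Omega\le CK^{-1/2}$.

(b) $\mathcal FK(\omega)\ge c(1+\omega^2)^{-2}$.

(c) There is an even function $W$ with $W-W*K=K''$ whose distributional derivatives of orders $j=0,1,2$ are measures satisfying $\int\Omega\,d|W^{(j)}|<\infty$.

For a positive density $\rho$ with locally absolutely continuous derivative, let
$$J(\rho)=\int(\rho'')^2/\rho .$$
This convex functional is the Fisher information of order two; see Lions and Toscani (1995) and Bobkov (2024). The following inequality is our main tool.

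**Proposition 1.** There is an absolute constant $C$ such that, for every density $f$, every $\rho$ as above and every $h>0$,
$$\int f\log(\rho/f_h)\le Ch^4J(\rho).$$

Taking $\rho=f$ gives the familiar order $h^4$ of the bias. The point is that $f$ may be arbitrary and unrelated to $\rho$. Lemma 1 and Proposition 1 are proved in the Appendix.

### 3.2 Marginal likelihoods

A deterministic bound takes the place of the Laplace approximation.

**Lemma 2.** $0.4\,L(\hat h)/(\ell+1)\le M\le L(\hat h)$.

*Proof.* The prior integrates to 1, which gives the upper bound. Since $h\hat f_h(x)$ increases with $h$,
$$L(h')\ge(h/h')^\ell L(h)\qquad\text{for }h'\ge h.\tag{3}$$
Substituting $y=\hat h/h$ gives $M\ge2\pi^{-1/2}L(\hat h)\int_0^1y^\ell e^{-y^2}dy$, and $2/(e\sqrt\pi)>0.4$. ∎

## 4 Bayes consistency

We use the following assumptions.

- **B1.** $t\to\infty$, $r/t\to q\in(0,1)$, and $r/m$ and $s/n$ are bounded away from 1.
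- **B2.** $\int(f+g)(x)\log^p(1+|x|)\,dx<\infty$ for every $p>0$.
- **B3.** $\int f\log^+f$ and $\int g\log^+g$ are finite.

MHC also assume B1, and their conditions on the densities imply B2 and B3. We use B3 only under the alternative.

For an estimate based on $k$ observations from $f$, define
$$R_k(h)=-E\int f\log\hat f_h,\qquad R_k^*=\inf_{h>0}R_k(h).$$
When the entropy of $f$ is finite, $R_k(h)$ is that entropy plus the Kullback–Leibler risk. Rounding subscripts down, put
$$\Delta_\epsilon=N_1\big(R^*_{(1-\epsilon)r}-R^*_{(1+\epsilon)t}\big)+N_2\big(R^*_{(1-\epsilon)s}-R^*_{(1+\epsilon)t}\big).$$

**Theorem 1.** Suppose that $f\equiv g$ and that B1 and B2 hold. For every sufficiently small $\epsilon>0$ and every $\delta>0$, with probability tending to 1,
$$Nt^{-4/5-\delta}\le\Delta_{-\epsilon}\le-\log CVBF\le\Delta_\epsilon .$$
In particular, $CVBF\to0$ in probability.

**Theorem 2.** Suppose that $\int|f-g|>0$, that B1–B3 hold, and that $N_1/N\to\lambda\in[0,1]$. Let $\bar f=qf+(1-q)g$. Then, in probability,
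$$N^{-1}\log CVBF\to I(\lambda)=\inf_{h>0}\big\{\lambda KL(f,\bar f_h)+(1-\lambda)KL(g,\bar f_h)\big\}.$$
The limit is positive, except when $\lambda=1$ and $f=\bar f_h$ for some $h>0$, or $\lambda=0$ and $g=\bar f_h$ for some $h>0$.

### 4.1 Preliminaries

Constants may now depend on $f$, $g$, the constants in B1, and any fixed $\epsilon$ or $p$. Statements are for large $t$. Let $k_0=\lfloor\min(r,s)/2\rfloor$. Generic sample sizes satisfy $k_0\le k\le2t$ and $\ell\ge ct$.

For nonrandom $b$, write $A\prec b$ if $\|A\|_p\le Ct^\epsilon b$ for every $\epsilon>0$ and $p\ge1$, uniformly in $x,h,k$ and $\ell$. This is a moment version of the stochastic domination notation of random matrix theory. We often use Rosenthal's inequality: for independent centered $\xi_i$ and $p\ge2$,
$$\Big\|\sum\xi_i\Big\|_p\le C\Big(\sum E\xi_i^2\Big)^{1/2}+C\Big(\sum E|\xi_i|^p\Big)^{1/p}.$$

Let $U(x)=\log^2t+\log^2(1+|x|)$. For $t^{-4}\le h\le t$ we have $|\log K((x-y)/h)|\le C\{U(x)+U(y)\}$, and therefore
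$$|\log\hat f_h(x)|\le C\{U(x)+U(Z_1)\},\qquad|\log f_h(x)|\le CU(x).\tag{4}$$
By B2, $U(Z_1)\prec1$, and the contribution of $\{U>t^\epsilon\}$ to $\int fU^p$ decays faster than any power of $t$. Thus
$$\int fU^2\phi\prec\int f\phi+1/t\qquad\text{whenever }0\le\phi\le tU.\tag{5}$$

**Lemma 3.** Let $H=[t^{-3},t]$. Under either hypothesis, the maximizers of $L_X$, $L_Y$ and $L_0$ lie in $H$ with probability tending to 1. Also, $R_k$ attains its infimum in $H$.

*Proof.* Let $S(z)=|z|\log(1+|z|)/(1+|z|)$, which increases with $|z|$. Then
$$\frac{\partial\log\hat f_h(x)}{\partial\log h}=-1+\sum_iw_i\,S\Big(\frac{x-Z_i}h\Big),$$
where the weights $w_i$ sum to 1 and are proportional to $K_h(x-Z_i)$.

For $h\le t^{-3}$ the derivative is at least $-1+S(t)1\{\min_i|x-Z_i|\ge t^{-2}\}$. By Lebesgue's differentiation theorem, the indicator tends to 1 in probability for almost every $x$.

For $h\ge t$ the derivative is at most $-1+k^{-1}\sum_iS((x-Z_i)/t)$, because the weights decrease with distance. At a validation point, the mean of this average tends to 0 by B2.

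Averaging over the validation points and using Markov's inequality, we see that with probability tending to 1, $L$ increases below $H$ and decreases above it. Taking expectations gives the same conclusion for the continuous function $-R_k$. ∎

Let $H'\subset H$ be a grid of $O(t\log t)$ points that contains both endpoints and has successive ratios at most $e^{1/t}$. By (3), the maxima of $\ell^{-1}\log L$ over $H$ and over $H'$ differ by at most $1/t$.

### 4.2 The null hypothesis

We begin with the bias. Define
$$B(h)=-\int f\log f_h,\qquad\sigma_h=K_h*\nu_h-1,\qquad Q(h)=h^4J(f_h)+\int f\sigma_h^2 .$$

**Lemma 4.** There is a constant $\theta<1$, with $1/\theta$ a positive integer, such that for all $h,h'>0$:

(a) $B(h)-B(\theta h)\ge cQ(h)$;

(b) $\int f\log\cosh\{\frac12\log(f_h/f_{h'})\}\le|B(h)-B(h')|+C\{Q(h)+Q(h')\}$;

(c) $Q(h)\ge c\min(h,1)^4$.

*Proof.* (a) The constants in this part are absolute, so we may rescale to $h=1$. Write $u=f_1$ and $\sigma=\sigma_1$. Let $\varphi=\varphi_1+\varphi_2$, where
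$$\varphi_1=W*(u''/u),\qquad\varphi_2=\{K*(f\sigma)\}/u .$$
Since $W*(f-u)=u''$ and both $W$ and $K$ are even,
$$\int(f-u)\varphi=J(u)+\int f\sigma^2=Q .$$

The functions $u'/u$, $u''/u$ and $\sigma$ are bounded, by Lemma 1(a) and (1). For $j=0,1,2$ we claim that
$$|\varphi^{(j)}|\le C,\qquad\int u\,(\varphi^{(j)})^2\le CQ .$$
For $\varphi_1$ this follows from Lemma 1(c), since by (2) translation by $z$ has norm at most $\Omega(z)$ on $L^2(u)$. For $\varphi_2$ we have $|\varphi_2^{(j)}|\le C\{K*(f|\sigma|)\}/u$. By Cauchy–Schwarz, the square of this bound is at most $C\{K*(f\sigma^2)\}/u$. This proves the claim.

Let $\rho=ue^{\epsilon\varphi}/\int ue^{\epsilon\varphi}$ for a small absolute $\epsilon>0$. Then
$$\int f\log(\rho/u)\ge\epsilon Q-C\epsilon^2Q\ge\epsilon Q/2 .$$
Also $\rho\le Cu$ and
$$\rho''/\rho=u''/u+2\epsilon\varphi'u'/u+\epsilon\varphi''+\epsilon^2(\varphi')^2,$$
so $J(\rho)\le CQ$. Proposition 1 at bandwidth $\theta$ now gives $\int f\log(f_\theta/u)\ge(\epsilon/2-C\theta^4)Q$. Take $\theta$ small.

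(b) Suppose that $h\le h'$, and let $\rho=(f_h+f_{h'})/2$. The left side equals $\int f\log(\rho/f_h)+\{B(h')-B(h)\}/2$. Apply Proposition 1 and the convexity of $J$.

(c) By Cauchy–Schwarz,
$$J(f_h)^{1/2}\ge\Big|\int f_h''(x)\cos(\omega x)\,dx\Big|=\omega^2\,\mathcal FK(h\omega)\,\Big|\int f(x)\cos(\omega x)\,dx\Big| .$$
Take $\omega=c/\max(h,1)$ with $c$ small. ∎

Next we consider the variance. Divide the line into cells $[jh,(j+1)h)$ with probabilities $P_j$, and let $P(x)$ be the probability of the cell containing $x$. Define
$$\vartheta(x)=\min\Big\{1,\frac1{tP(x)}\Big\},\qquad v(h)=\int f\vartheta=\sum_j\min(P_j,1/t).$$
Then $\vartheta\ge1/t$, and
$$v(\theta h)\le v(h)/\theta,\qquad v(h)\ge\int\min\{f,(th)^{-1}\}\ge c\min\{1,(th)^{-1}\}.\tag{6}$$

**Lemma 5.** Let $t^{-4}\le h\le t$ and $k_0\le k<k'\le2t$.

(a) $0\le R_k(h)-B(h)\prec v(h)$ and $\int f\log^2(\hat f_h/f_h)\prec v(h)$. These bounds also hold for $k=2t$.

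(b) $R_k(h)\ge R_{k'}(h)$. If $k'-k\ge ct$, then $v(h)\prec R_k(h)-R_{k'}(h)+1/t$.

*Proof.* (a) The ratio $\Lambda=\hat f_h(x)/f_h(x)$ is an average of $k$ independent variables with mean 1 and values in $[0,C/P(x)]$. Fix $\epsilon>0$. Call $x$ *heavy* if $\vartheta(x)\le t^{-\epsilon}$, and *light* otherwise. For heavy $x$, the inequalities of Rosenthal and Bernstein give
$$\|\Lambda-1\|_p\le C\vartheta(x)^{1/2},\qquad\Pr(\Lambda<1/2)\le\exp(-ct^\epsilon).\tag{7}$$
Taylor's theorem on $\{\Lambda\ge1/2\}$, together with (4) on its complement, yields
$$\log\Lambda\prec U(x)\vartheta(x)^{1/2},\qquad0\le E(\Lambda-1-\log\Lambda)\prec U(x)\vartheta(x).$$
For light $x$, (4) gives the same bounds with an extra factor $t^\epsilon$. Since $\epsilon$ is arbitrary, (a) follows from Minkowski's inequality and (5).

(b) We quantify the leave-one-out convexity argument of Marshall and Proschan (1965). Let $k<j\le k'$, and let $Z_0,\ldots,Z_j$ be a sample from $f$. For $i\ne l$ put
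$$w_{li}=\frac{K_h(Z_l-Z_i)}{\sum_{i'\ne l}K_h(Z_l-Z_{i'})},\qquad\Sigma=\sum_l\sum_{i\ne l}w_{li}^2\ge1 .$$
The ratio of the estimates at $Z_0$ based on $Z_1,\ldots,Z_{j-1}$ and on $Z_1,\ldots,Z_j$ is $A=j(1-w_{0j})/(j-1)$. It has mean 1 and is at most 2. Hence
$$R_{j-1}(h)-R_j(h)=E(A-1-\log A)\ge\frac14\operatorname{Var}A\ge\frac14\Big\{\frac{E\Sigma}{j(j+1)}-\frac1{j^2}\Big\}.$$
This proves monotonicity. After summing over $j$, it remains to show that $tv(h)\prec E\Sigma$.

Let $O$ be the number of occupied cells, so that $EO=\sum_i\{1-(1-P_i)^{j+1}\}\ge ctv(h)$. Choose one point from each occupied cell, and round its nearest neighbor distance up to an element of $\{h,2h,4h,\ldots\}$. At most $D=2+\log_2(1+\max|Z_i-Z_l|/h)$ values occur, and $D\prec1$ by B2. Thus at least $O/D$ chosen points share a value $d$. A half-open interval of length $d$ contains at most two of them.

Call a sample point *paired* if another lies within distance $d$. Let $T=\lceil2\exp\sqrt{2\log3t}\,\rceil=t^{o(1)}$, so that $K(Tz)\le K(z)/(3t)$ for $z\ge1$. Divide the line into blocks of length $Td$, and let $n_b$ count the paired points in block $b$. At least $O/(2DT)$ blocks have $n_b>0$.

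Call a block *good* if $n_b>0$ and $n_{b\pm1}\le2n_b$. From any block with $n_b>0$, we reach a good block within $\log_2(3t)$ steps by moving repeatedly to a neighbor with more than twice the count. So there are at least $cO/(DT\log t)$ good blocks.

Let $Z_l$ be a paired point in a good block $b$. By the choice of $T$, the points outside blocks $b-1,b,b+1$ together receive less weight than the nearest neighbor of $Z_l$. These three blocks therefore carry at least half the weight. They contain at most $5n_b$ paired and $3T$ unpaired points, so $\sum_iw_{li}^2\ge1/\{4(5n_b+3T)\}$.

Each good block thus contributes at least $1/(32T)$ to $\Sigma$, and $O\le CDT^2\Sigma\log t$. Consequently
$$EO\le Ct^\epsilon T^2\log t\;E\Sigma+3t\Pr(D>t^\epsilon)$$
for every $\epsilon>0$, which gives $tv(h)\prec E\Sigma$. ∎

We now combine bias and variance. For $h\in H$ define
$$\mathcal E(h)=R_{k_0}(h)-R^*_{k_0}+v(h),\qquad\gamma_t=\inf_{h\in H}\{h^4+v(h)\},$$
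and choose a nonrandom $h_*\in H$ with $\mathcal E(h_*)\le2\inf_H\mathcal E$. By Lemma 5(a),
$$\{B(h)-B(h')\}^+\prec\mathcal E(h)+v(h')\qquad(t^{-4}\le h'\le t).$$
Taking $h'=\theta h$ and using Lemma 4(a), Lemma 4(c) and (6), we obtain
$$Q(h)\prec\mathcal E(h),\qquad ct^{-4/5}\le\gamma_t\prec\mathcal E(h).\tag{8}$$
The same bound gives $|B(h)-B(h_*)|\prec\mathcal E(h)$. Since $y^2\le C(1+|y|)\log\cosh(y/2)$, Lemma 4(b), (4) and (5) imply that
$$\int f\log^2(f_h/f_{h_*})\prec\mathcal E(h).\tag{9}$$
Finally, $R^*_{k_0}\ge R^*_k$ and Lemma 5(a) give
$$\mathcal E(h)\prec R_k(h)-R_k^*+v(h).\tag{10}$$

**Lemma 6.** Let $\Xi=\sum_{j=1}^\ell\{\log f_{h_*}(V_j)+B(h_*)\}$. For $h\in H$,
$$\ell^{-1}\{\log L(h)-\Xi\}+R_k(h)\prec\{\mathcal E(h)/t\}^{1/2}.$$

*Proof.* Let $\Psi=\int f\log\hat f_h$ and $\xi_j=\log\{\hat f_h(V_j)/f_{h_*}(V_j)\}$. The left side equals
$$\ell^{-1}\sum_j\{\xi_j-E(\xi_j\mid Z_1,\ldots,Z_k)\}+(\Psi-E\Psi).$$
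We have $\xi_j\prec1$ by (4), and $E(\xi_j^2\mid Z_1,\ldots,Z_k)\prec\mathcal E(h)$ by Lemma 5(a) and (9). Rosenthal's inequality, applied conditionally, bounds the $L^p$ norm of the first term by $Ct^\epsilon[\{\mathcal E(h)/t\}^{1/2}+t^{1/p-1}]$. This suffices, since $p$ may be taken large and $\mathcal E(h)\ge1/t$.

For the second term, let $\Psi_i'$ result from replacing $Z_i$ by an independent copy $Z_i'$. Theorem 2 of Boucheron et al. (2005) implies that, for any function of independent variables and $p\ge2$,
$$\|\Psi-E\Psi\|_p\le C\sqrt p\,\Big\|\sum_i(\Psi-\Psi_i')^2\Big\|_{p/2}^{1/2}.\tag{11}$$
Here $\Psi-\Psi_i'=\{\zeta_i(Z_i)-\zeta_i(Z_i')\}/k$, where
$$\zeta_i(y)=\int f(x)A_i(x,y)\,dx,\qquad A_i(x,y)=k\log\Big\{1+\frac{K_h(x-y)}{\sum_{j\ne i}K_h(x-Z_j)}\Big\}.$$
As in (4), we always have $A_i(x,y)\prec tU(x)$. Let $\kappa=K_h(x-y)/f_h(x)$, so that $\int f\kappa\,dx=1+\sigma_h(y)$. Fix $\epsilon>0$, and let $\mathcal L$ be the set of light points. Then $\int_{\mathcal L}f\le t^\epsilon v(h)$.

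Suppose that $x$ is heavy, and let $\Lambda=\sum_{j\ne i}K_h(x-Z_j)/\{kf_h(x)\}$. On $\{\Lambda\ge1/4\}$ we have $|A_i-\kappa|\le C\kappa(|\Lambda-1|+\kappa/k)$, and $\kappa/k\le C\vartheta(x)$. By (7) for $k-1$ observations,
$$\|A_i-\kappa\|_p\le C\kappa\,\vartheta(x)^{1/2}+Ct^{-2}U(x).$$

Suppose that $x$ is light, so that $\kappa\le t^\epsilon\kappa\,\vartheta(x)^{1/2}$. We claim that
$$\|A_i\|_p\le Ct^{2\epsilon}U(x)\Gamma(x,y),\qquad\Gamma(x,y)=\min\{t,|F(x)-F(y)|^{-1}\}.$$
If $t|F(x)-F(y)|\le t^\epsilon$, this follows from $A_i\prec tU(x)$. Otherwise, outside an event of probability $\exp(-ct^\epsilon)$, at least $ct|F(x)-F(y)|$ of the $Z_j$ with $j\ne i$ lie between $x$ and $y$. Each of them has $K_h(x-Z_j)\ge K_h(x-y)$, so $A_i\le C\Gamma$. The claim follows.

Integrating over $x$ gives $\|\zeta_i(y)-1\|_p\le Ct^{2\epsilon}b(y)$, where
$$b(y)=|\sigma_h(y)|+K_h*(\nu_h\vartheta^{1/2})(y)+\int_{\mathcal L}f(x)U(x)\Gamma(x,y)\,dx+\frac1t .$$
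Since $\int f(x)\Gamma(x,y)\,dx\le C\log t$, (1) and (5) give $\sup b\prec1$. The square of the second term of $b$ is at most $CK_h*(\nu_h\vartheta)$, whose integral against $f$ is $Cv(h)$. The integral of the third term against $f$ is $\prec t^\epsilon v(h)$. Together with (8), these bounds give $\int fb^2\prec t^\epsilon\mathcal E(h)$. Rosenthal's inequality then yields
$$\sum_i\{b(Z_i)^2+b(Z_i')^2\}\prec t^{1+\epsilon}\mathcal E(h).$$

The function $\zeta_i$ is independent of $Z_i$ and $Z_i'$. So each ratio $|\zeta_i-1|/b$, evaluated at either point, is $\prec t^{2\epsilon}$. The same is true of the maximum of these $2k$ ratios. Hence $\sum_i(\Psi-\Psi_i')^2\prec t^{5\epsilon}\mathcal E(h)/t$. As $\epsilon$ is arbitrary, (11) completes the proof. ∎

*Proof of Theorem 1.* Suppose that $k'-k\ge ct$. By (10) and Lemma 5(b), $\mathcal E(h)\prec R_k(h)-R^*_{k'}+1/t$. The last term can be absorbed because of (8), so
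$$\gamma_t\prec\mathcal E(h)\prec R_k(h)-R_{k'}^*\qquad(h\in H).\tag{12}$$
In particular, $\gamma_t\prec R_k^*-R_{k'}^*$ by Lemma 3. Choose $\epsilon<1/2$ so small that $(1+\epsilon)\max(q,1-q)<1-\epsilon$. Then
$$N\gamma_t\prec\Delta_{-\epsilon},\tag{13}$$
which gives the first inequality of the theorem.

Now let $k\in\{r,s,t\}$ and $k^\pm=\lfloor(1\pm\epsilon)k\rfloor$, and let $h^-\in H$ minimize $R_{k^-}$. By (8), $\{\mathcal E(h)/t\}^{1/2}\prec t^{-1/10}\mathcal E(h)$. Lemma 6, Markov's inequality and a union bound show that, with probability tending to 1,
$$\big|\ell^{-1}\{\log L(h)-\Xi\}+R_k(h)\big|\le t^{-1/11}\mathcal E(h)\qquad\text{for all }h\in H'\cup\{h^-\}.$$
The grid error $1/t$ and the error $O(\ell^{-1}\log\ell)$ from Lemma 2 are both smaller than $t^{-1/11}\inf_H\mathcal E$. Using Lemma 3, we find that with probability tending to 1,
$$-R_k(h^-)-2t^{-1/11}\mathcal E(h^-)\le\frac{\log M-\Xi}\ell\le\max_{h\in H'}\{-R_k(h)+2t^{-1/11}\mathcal E(h)\}.$$

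The right side is at most $-R^*_{k^+}$, by (12). For the left side, (10) with $k^-$ in place of $k$ and Lemma 5(b) give
$$\mathcal E(h^-)\prec v(h^-)\prec R^*_{k^-}-R_k(h^-)+1/t,$$
and $1/t$ can again be absorbed. Therefore, with probability tending to 1,
$$-\ell R^*_{k^-}\le\log M-\Xi\le-\ell R^*_{k^+}.$$
Apply this to $M_X$, $M_Y$ and $M_0$. The terms $\Xi$ cancel exactly in $\log CVBF$, which leaves $\Delta_{-\epsilon}\le-\log CVBF\le\Delta_\epsilon$. ∎

**Corollary 1.** Assume the conditions of Theorem 1.

(a) If $\inf_hE\,KL(f,\hat f_h)\sim C_fk^{-a}$ as $k\to\infty$, with $a,C_f>0$, then in probability
$$\log CVBF\sim C_f\big[N_1r^{-a}(q^a-1)+N_2s^{-a}\{(1-q)^a-1\}\big].$$

(b) If $f$ is positive and $J(f)<\infty$, then $-\log CVBF=N\gamma_t\,t^{o_p(1)}$.

(c) If $f$ is normal, then $-\log CVBF=Nt^{-4/5+o_p(1)}$. Hence the exponent in Theorem 1 is best possible.

*Proof.* For (a), let $\epsilon\downarrow0$ in Theorem 1. The lower bound in (b) is (13). For the upper bound, note that $R_k^*\ge-\int f\log f$. So for $h\in H$, Proposition 1 and Lemma 5(a) give
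$$\Delta_\epsilon/N\le KL(f,f_h)+R_{k_0}(h)-B(h)\prec h^4+v(h).$$
For (c), counting the cells that meet $[-x,x]$ gives
$$v(h)\le(2x/h+2)/t+\Pr(|X_1|>x).\tag{14}$$
Take $x=\log t$ and $h=t^{-1/5}$, and use (8). ∎

### 4.3 The alternative hypothesis

*Proof of Theorem 2.* The entropies of $f$ and $g$ are finite by B2 and B3. Let $\rho_\lambda=\lambda f+(1-\lambda)g$ and
$$A(\lambda)=\sup_{h>0}\int\rho_\lambda\log\bar f_h=\lambda\int f\log f+(1-\lambda)\int g\log g-I(\lambda).$$
The function $A$ is finite, convex and lower semicontinuous on $[0,1]$, and hence continuous. We show that $N^{-1}\max_h\log L_0(h)\to A(\lambda)$ in probability.

For fixed $h$ and $x$, the pooled estimate $\hat f_h(x)$ tends to $\bar f_h(x)$ in probability. By Jensen's inequality and B2, its logarithm at a validation point is bounded in $L^2$. Thus $E|\log(\hat f_h/\bar f_h)(V_j)|\to0$, and $N^{-1}\log L_0(h)\to\int\rho_\lambda\log\bar f_h$. This gives the lower bound.

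For the upper bound, let $\lambda'=N_1/N$ and $h\in H'$. By (4) and Rosenthal's inequality,
$$N^{-1}\log L_0(h)-\int\rho_{\lambda'}\log\hat f_h\prec t^{-1/2}.$$
Moreover, $\log y\le y-1$ gives
$$\int\rho_{\lambda'}\log(\hat f_h/\bar f_h)\le\frac1t\sum_{i=1}^tK_h*(\rho_{\lambda'}/\bar f_h)(Z_i)-1 .$$
The summands are independent, and they are uniformly bounded by (1) because $\rho_{\lambda'}\le C\bar f$. The right side has mean $O(|r/t-q|)$. Hoeffding's inequality, a union bound over $H'$ and Lemma 3 now give $N^{-1}\max_h\log L_0(h)\le A(\lambda')+o_p(1)$.

The same argument for one sample gives
$$N_1^{-1}\max_h\log L_X(h)\to\int f\log f-\inf_hKL(f,f_h).$$
The infimum is 0. Indeed, $f_h\to f$ in $L^1$ as $h\to0$, and
$$\log^+(f/f_h)\le\log^+f+\log(1+x^2)+\log^+\frac1{(1+x^2)f_h}.$$
The right side is uniformly integrable under $f$, since (1) gives $\int\nu_h/(1+x^2)\le C$ for $h\le1$. The $Y$ sample is treated likewise, and Lemma 2 yields the stated limit.

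Finally, Pinsker's inequality gives
$$2I(\lambda)\ge\inf_h\{\lambda\|f-\bar f_h\|_1^2+(1-\lambda)\|g-\bar f_h\|_1^2\}.$$
The expression in braces is continuous in $h$ and has positive limits at 0 and $\infty$. It vanishes only in the exceptional cases listed. ∎

We end the section with four remarks.

**R1.** Corollary 1(a) proves formula (9) of MHC from a risk expansion alone. Their densities have tails of orders $|x|^{-a_1}$ and $|x|^{-a_2}$ and satisfy $J(f)<\infty$. With $b=1-1/\min(a_1,a_2)$, (6) and (14) show that $\gamma_t$ has order $t^{-4b/(4+b)}$. For the Cauchy density, $-\log CVBF=Nt^{-4/9+o_p(1)}$.

**R2.** The exceptions in Theorem 2 do occur. Let $g$ be Cauchy and let $f=(1-q)\sum_{j\ge1}q^{j-1}K^{*j}*g$, where $K^{*j}$ is a convolution power. Then $f\ne g$ and $f=K*\bar f$. Since $f$ is the convolution of $g$ with a distribution having all moments, both densities satisfy the conditions of MHC. Yet $\log CVBF=o_p(N)$ when $N_2/N_1\to0$. The linear growth asserted by MHC therefore needs a qualification, such as validation sets of comparable size.

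**R3.** Some tail condition is necessary in Theorem 1. Let $f\equiv g$, with $\Pr(\log X_1>x)=x^{-1/2}$ for $x\ge1$, and let $m=n=2r=2s$. The two largest log-observations $T_1>T_2$ satisfy $(T_1-T_2)/N\to\infty$ in probability. With probability $1/2$ the largest observation is a validation point, say from the $X$ sample. Then
$$\log L_X(e^{T_1})+\log L_Y(e^{T_2})\ge-N_1T_1-N_2T_2-CN.$$
Once $T_1-T_2\ge\log2$, we also have, for all $h$,
$$\log L_0(h)\le-N\log h-\tfrac12[\log^+\{e^{T_1}/(2h)\}]^2\le-NT_1+CN^2 .$$
By Lemma 2, $\log CVBF\ge N_2(T_1-T_2)-CN^2$. So $CVBF$ diverges on events whose probability tends to $1/2$, although $H_0$ is true.

**R4.** A random split has the same distribution as the split used above. Both theorems therefore hold for the geometric mean of CVBFs over any fixed number of random splits.

## 5 Choice of training set size

Suppose that the same fraction of each sample is used for training, so that $\lambda=q$. For every density $\rho$,
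$$qKL(f,\rho)+(1-q)KL(g,\rho)=qKL(f,\bar f)+(1-q)KL(g,\bar f)+KL(\bar f,\rho).$$
The limit in Theorem 2 is then the Jensen–Shannon divergence $qKL(f,\bar f)+(1-q)KL(g,\bar f)$, and the difficulty in R2 cannot arise.

Under the null hypothesis, splitting each sample in half guarantees $-\log CVBF\ge(m+n)^{1/5-o_p(1)}$. Taking $t$ of order $(m+n)^\beta$ with $0<\beta<1$ improves the exponent to $1-4\beta/5$, without changing the limit under the alternative. This supports the advice of MHC to use relatively small training sets for very large samples, and the support no longer depends on smoothness.

## 6 Discussion

The two-sample CVBF is Bayes consistent without smoothness, boundedness or positivity of the densities. Among densities satisfying B2, the normal is a slowest case under the null hypothesis, up to a factor $t^{o(1)}$. Roughness does not reduce the polynomial rate of evidence.

Several questions remain open. We have not located the exact tail threshold between B2 and the example in R3, or determined whether B3 is needed under the alternative. Our results are also for fixed univariate densities, and the proof of Lemma 6 uses the ordering of the real line.

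## Appendix

Notation introduced here is local to each proof, and all constants are absolute.

### A.1 Proof of Lemma 1

(a) The first four derivatives of $\log^2(1+z)$ are bounded on $z>0$, and $K'(0)=0$. So $K$ is twice continuously differentiable, and $|K^{(j)}|\le CK$ away from 0 for $j\le4$. The distribution $K^{(4)}$ also has a point mass at 0.

For $z\ge0$, the function $\log^2(1+y+z)-\log^2(1+y)$ decreases in $y\ge e-1$. It is therefore at most $\log^2(e+z)\le\log^2(1+z)+C$ for all $y\ge0$. This gives $\Omega^2\le C/K$.

(b) The function $\exp\{-\frac12\log^2(1+z)\}$ is analytic in the first quadrant and decays there faster than any power. Put $\alpha=\frac12\log(1+y^2)$ and $\beta=\arctan y$. Rotating the contour to $z=iy$ gives, for $\omega\ge0$,
$$\mathcal FK(\omega)=2c_0\int_0^\infty\phi(y)e^{-\omega y}dy,\qquad\phi(y)=e^{(\beta^2-\alpha^2)/2}\sin(\alpha\beta).$$
Taking $\omega=0$ shows that $\int_0^\infty\phi=\sqrt{2\pi e}\,\Phi(1)>0.84\sqrt{2\pi e}$.

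For $0<\alpha\le2$ we have $\phi>0$. For $\alpha>2$ we have $dy\le1.01e^\alpha d\alpha$, so
$$\int_{\alpha>2}|\phi|\,dy\le1.01e^{\pi^2/8}\sqrt{2\pi e}\,\{1-\Phi(1)\}<0.56\sqrt{2\pi e}.$$
Also $\phi(y)\sim y^3/2$ as $y\to0$. Thus $P(y)=\int_0^y\phi\ge c\min(y^4,1)$. Integration by parts gives, for $\omega>0$,
$$\mathcal FK(\omega)=2c_0\int_0^\infty P(x/\omega)e^{-x}dx\ge c\min(1,\omega^{-4}).$$

(c) We use the weighted form of Wiener's lemma (Gelfand et al., 1964). It applies to a continuous, even, submultiplicative weight $\Omega\ge1$ with $\log\Omega(z)=o(|z|)$. It states that if $A\in L^1(\Omega)$ and $1+\mathcal FA$ has no real zero, then $(1+\mathcal FA)^{-1}=1+\mathcal FS$ for some $S\in L^1(\Omega)$.

Take
$$A(z)=\int_{|z|}^\infty(y-|z|)K(y)\,dy-K(z),$$
which lies in $L^1(\Omega)$ by (a). Then $1+\mathcal FA=(1+\omega^2)(1-\mathcal FK)/\omega^2$, which is positive everywhere, including at 0. Let $W=(K''-K)+(K''-K)*S$. Its transform is $-\omega^2\mathcal FK/(1-\mathcal FK)$, so $W$ is even and $W-W*K=K''$. The bounds on $W^{(j)}$ follow from those on $K,\ldots,K^{(4)}$. ∎

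### A.2 Proof of Proposition 1

Step 1 compares a logarithmic functional with a positive definite quadratic form. It uses a symmetrization of Picone type, and was suggested by the maximum diversity theorem of Leinster and Meckes (2016) and Leinster and Roff (2021). On its own it gives an error of order $h^2$. The remaining steps cancel that error.

By scaling we may take $h=1$, and we assume that $J=J(\rho)<\infty$. Put
$$u=f_1,\qquad\nu=f/u,\qquad w=\sqrt\rho,\qquad d=w-\sqrt u .$$
We first recall a known bound (Lions and Toscani, 1995). For a smooth compactly supported cutoff $\chi$ with values in $[0,1]$, let $G=\int\chi^4(\rho')^4/\rho^3$. Integration by parts and Hölder's inequality give $G\le\frac32(GJ)^{1/2}+2\|\chi'\|_\infty G^{3/4}$. Letting $\chi\uparrow1$ with $\|\chi'\|_\infty\to0$, we obtain $\int(\rho')^4/\rho^3\le CJ$. Hence
$$\int\{(w'')^2+(w')^4/w^2\}\le CJ.\tag{15}$$
In particular $w,w',w''\in L^2$. By (1), $\int\nu w^2\le C\int\{w^2+(w')^2\}<\infty$. Together with (1), (2) and Lemma 1(a), this makes the double integrals below absolutely convergent.

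**Step 1: a quadratic identity.** Write $w_x=w(x)$, and similarly for other functions. In double integrals, $K$ means $K(y-x)$ and $\tau=(u_y/u_x)^{1/2}\le\Omega(y-x)$. Define
$$\xi=w(\nu-1),\qquad\eta^2=\iint K\xi_x\xi_y,\qquad\eta_0^2=\int\nu d^2,\qquad\Theta=w-K*w .$$
Let $\psi=\frac12e^{-|\cdot|}*\xi$, so that $\xi=\psi-\psi''$. Lemma 1(b) and Plancherel's theorem, applied first to truncations of $\xi$, show that $\eta^2\ge c\|\psi\|_2^2$. Since $(1+\omega^2)(1-\mathcal FK)\le C\omega^2$, it follows that
$$\Big|\int\xi\Theta\Big|\le\|\psi\|_2\|\Theta-\Theta''\|_2\le C\eta J^{1/2}.$$

Because $K*(\nu u)=u$,
$$D:=\int\nu w^2-\iint K\nu_x\nu_yw_xw_y=\frac12\iint K\nu_x\nu_y(w_x\tau-w_y/\tau)^2 .$$
Expanding $\eta^2$ gives
$$\int\nu w^2-1=-\eta^2-D+\int w\Theta+2\int\xi\Theta .$$
Now apply $\log y\le y-1-(\sqrt y-1)^2$ with $y=\rho/u$. This yields
$$\int f\log(\rho/u)\le-\eta_0^2-\eta^2+C\eta J^{1/2}+\int w\Theta-D.\tag{16}$$

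To bound $D$ from below, note that
$$w_x\tau-w_y/\tau=(w_y-w_x)+d_x(1+\tau)-d_y(1+1/\tau).$$
Define
$$S(x)=\int K(w_y-w_x)^2(\nu_y-1)\,dy,\qquad T(x)=\int K(w_y-w_x)(1+\tau)\nu_y\,dy,$$
where $K$ is again $K(y-x)$. We use $(\alpha+\beta)^2\ge\alpha^2+2\alpha\beta$, symmetry in $x$ and $y$, and the identity $\iint K(w_y-w_x)^2=2\int w\Theta$. The result is
$$D\ge\int w\Theta+\frac12\int(1+\nu)S+2\int\nu_xd_xT(x)\,dx.\tag{17}$$

**Step 2: local estimates.** Let $\langle z\rangle=1+|z|$, and define positive functions $a$ and $b$ by
$$a(x)^2=\int\frac{\{(w'')^2+(w')^4/w^2\}(y)}{\langle y-x\rangle^2}\,dy,\qquad b(x)^2=a(x)^2+\int\frac{(\psi^2+\nu d^2)(y)}{\langle y-x\rangle^2}\,dy .$$
Put $R^2=J+\eta^2+\eta_0^2$. By (1) and (15),
$$\int(1+\nu)a^2\le CJ,\qquad\int(1+\nu)b^2\le CR^2.\tag{18}$$

Fix $x$, and write $w,w',a,b,d$ for the values at $x$. The Taylor remainder $\varrho(z)=w(x+z)-w-zw'$ satisfies
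$$\int\langle z\rangle^{-2}(\varrho'')^2\le a^2,\qquad|\varrho|+|\varrho'|\le C\langle z\rangle^3a .$$
Consequently
$$(w')^2\le Ca^2+C\int_0^1w'(x+z)^2dz\le Ca^2+C(w+|w'|+a)\int_0^1\frac{w'(x+z)^2}{w(x+z)}\,dz .$$
The last integral is at most $Ca$. Absorbing the term in $|w'|$ gives
$$(w')^2\le Ca(w+a).\tag{19}$$
We deduce the following implication for any numbers $A\ge0$ and $B\ge a$:
$$A\le C\ \text{ and }\ wA\le C(B+|w'|)\quad\Longrightarrow\quad(w'A)^2\le CaB.\tag{20}$$
Indeed, (19) gives $(w'A)^2\le CaB+Ca|w'|A$, and the last term can be absorbed.

Call $\chi$ a test function if $\int\langle z\rangle^j\{\chi^2+(\chi')^2+(\chi'')^2\}\le C_j$ for every $j$, with absolute constants $C_j$. The functions $K$ and $K\varrho/a$ are test functions, and so is $z\chi$ whenever $\chi$ is. Put
$$\mu[\chi]=\int\chi(z)\{\nu(x+z)-1\}\,dz .$$
By (1), $|\mu[\chi]|\le C$. Moreover,
$$w\mu[\chi]+w'\mu[z\chi]+O(a)=\int\chi(z)\xi(x+z)\,dz=\int(\chi-\chi'')(z)\psi(x+z)\,dz=O(b).$$
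Thus $w|\mu[\chi]|\le C(b+|w'|)$, and (20) gives the first bound in
$$|w'\mu[\chi]|\le C(ab)^{1/2},\qquad w|\mu[\chi]|\le Cb.\tag{21}$$
The second follows by inserting the first, for $z\chi$, into the preceding display.

**Step 3: the remainder terms.** By (19) and (21),
$$S(x)=(w')^2\mu[z^2K]+2aw'\mu[zK\varrho/a]+O(a^2)=O(ab).$$
For $T$, set $y=x+z$ and $A=\int|z|K(z)|\tau-1|\nu_y\,dz$. Since $K\tau\le CK^{1/2}$, we have $A\le C$. Using $\int zK=0$, we also have
$$|T(x)|\le2|w'\mu[zK]|+|w'|A+Ca .$$
The identity $w_x(\tau-1)=w_y-w_x-d_y+d_x\tau$ and Cauchy–Schwarz give $wA\le C(b+|d|+|w'|)$. So (20) and (21) imply that
$$T(x)^2\le Ca(b+|d|).$$

By (18) and Cauchy–Schwarz, the last two terms of (17) are $O(J^{1/2}R)$ and $O(J^{1/4}R^{3/2})$. Since $J^{1/2}\le R$, (16) becomes
$$\int f\log(\rho/u)\le J-R^2+CJ^{1/4}R^{3/2}.$$
By Young's inequality, the right side is at most $CJ$. ∎
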